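# Best Response Beats Simultaneous Softmax Policy Gradient in Random Two-Agent Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that take turns to update their policies have been observed to cooperate better than agents that update together, yet the known guarantees for the two dynamics largely coincide. We prove a separation on random games. Two agents have $m$ actions each, and their common rewards are drawn independently from a fixed atomless distribution on $[0,1]$ whose support contains $1$. They run exact softmax policy gradient from the uniform policy, with a common step size bounded above and below. With turns of $m^3$ steps, two turns produce an asymptotically optimal policy. With simultaneous updates, the agents commit within $m^{3/2}$ iterations to a joint action that is neither near-optimal nor near-Nash, and they keep it for $\exp(\Theta(m/\log m))$ iterations. We determine the limiting distribution of its reward exactly. In Markov games that chain $H$ such stages, the fraction of the optimum earned by simultaneous updates during this period decays exponentially in $H$, while best response remains asymptotically optimal.

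## 1 INTRODUCTION

Markov potential games (MPGs) are a standard model of cooperative multi-agent learning (Leonardos et al., 2021). They contain all Markov games with a common reward. Their Nash policies can differ greatly in value, so a learning dynamics should be judged by the cooperation it achieves and the time this takes.

Chen, Zeng, Doan & Zhang compare two dynamics in this respect. In Simultaneous Gradient Ascent (SGA), all agents take gradient steps together. In unilateral Best Response (BR), one agent at a time takes $K$ gradient steps. Their experiments mostly favor BR. Their convergence rates and their welfare guarantees at convergence are the same for both dynamics, and they conclude that a theorem favoring BR would need further conditions.

We show that, for softmax policy gradient and any polynomial training budget above $2m^3$ iterations, it is enough that the game be large and random. The cause is the non-stationarity that motivates BR. While its partner is undecided, an agent's gradient contains only the sampling noise in its average rewards. Under SGA both agents follow this noise, and they are ready to commit at almost the same moment. When the first commits, the second can still choose among only a bounded number of actions. Under BR the second agent has waited, and it chooses among all $m$.

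Our results concern two agents with $m$ actions each, independent atomless rewards, exact gradients, uniform initialization and a common bounded step size:

1) Section 5.1 shows that BR with $K\ge m^3$ is $(1-o(1))$-optimal from the end of the second turn onward, for both round-robin and maximum-gain selection (Theorem 1).

2) Section 5.2 contains the main result (Theorem 2). SGA locks onto a suboptimal joint action for $\exp(\Theta(m/\log m))$ iterations. The order of the exponent is sharp, and the reward has an explicit limit law.

3) Section 5.3 extends the separation to a class of Markov games with action-dependent transitions, where the loss compounds over the horizon (Theorem 3).

## 2 RELATED WORK

**Single-agent policy gradient.** Agarwal et al. (2021) proved asymptotic optimality of softmax policy gradient. Their proof uses conservation of the sum of the logits, as ours does. Mei et al. (2020a) obtained rates, which are polynomial in a bandit under uniform initialization; Theorem 1 is a short application of their argument. Mei et al. (2020b) showed that escape from a bad initialization can be slow, and Li et al. (2021) constructed Markov decision processes that require exponential time. Theorem 2 needs neither a bad initialization nor a designed instance. To our knowledge, it is the first superpolynomial lower bound for softmax policy gradient on random instances.

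**Convergence in MPGs.** Assuming isolated stationary policies, Zhang et al. (2022) bound the average squared Nash-gap of SGA over $t$ iterations by a multiple of $1/(c^2t)$, where $c$ depends on the trajectory. They also observe plateaus in a small matrix game. Theorem 2 implies that, where this bound applies, $1/c$ is typically at least $\exp(\Omega(m/\log m))$. Panageas et al. (2023) prove an exponential lower bound for fictitious play on constructed cooperative games.

**Welfare and average-case analysis.** Smoothness bounds (Roughgarden, 2015) cover all equilibria and so cannot rank dynamics at convergence. Panageas & Piliouras (2016) average over initial conditions in specific games. Durand & Gaujal (2016) analyze exact BR in random potential games. Ashkenazi-Golan et al. (2025) analyze simultaneous exact BR in such games and compare it with softmax policy gradient numerically.

**Proof techniques.** We use leave-one-out trajectories, as in nonconvex statistical estimation (Ma et al., 2020). The feedback term in Lemma 2 is an Onsager correction (Thouless et al., 1977). The additional difficulty here is that we must follow the extreme coordinates through a blow-up, where the usual Lipschitz estimates fail.

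## 3 PRELIMINARIES

We consider two-agent Markov games with a common nonnegative reward. Such a game is an MPG whose total potential $\Phi_\pi$ is the common value of the product policy $\pi=(\pi^1,\pi^2)$ from the initial state.

**Definition 1** (Nash-gap and optimality ratio). The *Nash-gap* of $\pi$ is $\max_i\max_{\bar\pi^i}\Phi_{\bar\pi^i,\pi^{-i}}-\Phi_\pi$. Its *optimality ratio* is $\Phi_\pi/\max_{\bar\pi}\Phi_{\bar\pi}$. It is *$\delta$-optimal* if this ratio is at least $\delta$.

Throughout, $F$ is a fixed atomless distribution on $[0,1]$ whose support contains $1$. Its mean is $\bar r$ and its variance is $\sigma^2$. Limits are taken as $m\to\infty$.

**Definition 2** (Random cooperative game). There is one state, each agent has $m$ actions, and the rewards $r(a,b)$ are independent with law $F$. The value is $\Phi_\pi=\sum_{a,b}\pi^1(a)\pi^2(b)r(a,b)$.

**Definition 3** (Random relay game). Let $r_1,\dots,r_H$ be independent matrices as in Definition 2, and fix a discount factor $\gamma\in(0,1)$. Play starts in state $1$. In state $j\le H$, joint action $(a,b)$ leads to state $j+1$ with probability $r_j(a,b)$, and otherwise to an absorbing state. State $H+1$ pays reward $1$ and leads to the absorbing state. All other rewards are zero.

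## 4 DYNAMICS IN RANDOM GAMES

Policies are tabular softmax: in each state, $\pi^i(a)\propto\exp(\theta^i_a)$. We write $\Phi_t$ for the value at iteration $t$.

**Simultaneous Gradient Ascent (SGA).** Both agents update at every iteration:
$$\theta^i_{t+1}=\theta^i_t+\eta_t\nabla_{\theta^i}\Phi_{\theta_t}. \tag{1}$$

**Best response (approximate and unilateral).** Iterations are grouped into turns of length $K$. During a turn, one agent applies (1) and the other is fixed. *Round robin* alternates between the agents. *Maximum gain* gives the turn to the agent whose $K$ steps would increase $\Phi$ more.

**Assumption 1.** The initialization is $\theta_0=0$. The step sizes satisfy $\eta_t\in[\eta_{\min},1]$ for a constant $\eta_{\min}>0$.

The step sizes may depend on the game and on the iterates. The events in Theorems 1 and 2 cover all such sequences at once.

## 5 CONVERGENCE ANALYSIS

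### 5.1 Convergence of BR to Near-Optimal Policies

Let $q_m$ satisfy $F([q_m,1])=2\log m/m$, so that $q_m\to1$.

**Theorem 1** (Proof in Appendix A.2). *Consider the random cooperative game under Assumption 1, with $K\ge m^3$. With probability tending to one, both round-robin and maximum-gain BR satisfy*
$$\Phi_t\ge q_m-O(\log m/\sqrt m)\qquad\text{for all }t\ge2K.$$
*In particular, these policies are $(1-o(1))$-optimal and have Nash-gap $o(1)$.*

### 5.2 Suboptimality of SGA

A policy is *locked* at $(a,b)$ if $\pi^1(a)\ge1-1/m$ and $\pi^2(b)\ge1-1/m$.

**Theorem 2** (Proof in Appendix A.5). *Consider SGA in the random cooperative game under Assumption 1. There is a joint action $(a^*,b^*)$, determined by the reward matrix, with the following properties.*

*(i) For every $p>0$ there are $c,C>0$ such that, for all large $m$ and with probability at least $1-p$, the policy is locked at $(a^*,b^*)$ whenever*
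$$m^{3/2}\le t\le\exp(cm/\log m),$$
*and it is not locked there at some $t\in[m^{3/2},\exp(Cm/\log m)]$.*

*(ii) The reward $r(a^*,b^*)$ converges in distribution to a variable $\Lambda\in(\bar r,1)$ with law*
$$\Pr(\Lambda\in dr)=\mathbf 1\{r>\bar r\}\left(\int_0^\infty\frac{2(r-\bar r)e^{\tau(r-\bar r)}}{(2+L(\tau))^2}\,d\tau\right)F(dr), \tag{2}$$
*where $L(\tau)=\int_{r>\bar r}(e^{\tau(r-\bar r)}-1)\,F(dr)$.*

The proof follows $\rho_a=e^{-\theta_a}$, which measures how far action $a$ is from taking over. It decreases at a speed proportional to the advantage of $a$. The maximum of $m$ nearly Gaussian advantages has relative fluctuations of order $1/\log m$. So when the first action reaches $\rho\approx0$, the other agent has a few actions at distance of order $1/\log m$. These distances form a Poisson process in the limit, and the race among them gives (2). After both agents commit, moving the remaining $\rho_a$ by an amount $\tau$ takes $\exp(\Omega(m\tau))$ iterations.

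**Corollary 1** (Proof in Appendix A.6). *In the setting of Theorem 2, for every $p>0$ there are $\epsilon,c>0$ such that the following holds for large $m$ with probability at least $1-p$. No iterate with $t\le\exp(cm/\log m)$ is $(1-\epsilon)$-optimal, and those with $t\ge m^{3/2}$ have Nash-gap at least $\epsilon$. Moreover, for every $\delta\in(0,1)$ there is an $F$ with $\Pr(\Lambda\le\delta)\ge1-\delta$.*

### 5.3 Suboptimality in Markov Games

With several stages, the loss becomes large for every $F$, including the uniform distribution.

**Theorem 3** (Proof in Appendix A.7). *Consider the random relay game with fixed $H$ and $\gamma$, initialization $\theta_0=0$, and a fixed step size $\eta\in(0,1]$.*

*(i) If $K\ge m^3$, then with probability tending to one both BR variants are $(1-o(1))$-optimal for all $t\ge2K$.*

*(ii) If $t_m\ge m^{3/2}$ and $\log t_m=o(m/\log m)$, the optimality ratio of SGA at iteration $t_m$ converges in distribution to a product of $H$ independent copies of $\Lambda$. This limit has mean $(\mathbb E\Lambda)^H$, where $\mathbb E\Lambda<1$.*

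## 6 CONCLUSION

In large random two-agent cooperative games, the update schedule decides whether softmax policy gradient achieves near-optimal cooperation in polynomial time. Two long turns suffice, whereas simultaneous updates stall for nearly exponential time at a reward whose law we identified.

The separation concerns training time and does not describe the limit of SGA as $t\to\infty$. The near-tie behind (2) uses equal numbers of actions and a common step size. We have not treated natural policy gradient, short turns, sampled gradients or more than two agents.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

G. Ashkenazi-Golan, D. Mergoni Cecchelli, and E. Plumb. Simultaneous best-response dynamics in random potential games. arXiv:2505.10378, 2025.

D. Chen, X. Zeng, T. T. Doan, and Q. Zhang. Analyzing best-response dynamics for cooperation in Markov potential games. OpenReview, https://openreview.net/forum?id=klFSzxt4MC.

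S. Durand and B. Gaujal. Complexity and optimality of the best response algorithm in random potential games. *SAGT*, 2016.

W. Feller. Generalization of a probability limit theorem of Cramér. *Transactions of the AMS*, 54, 1943.

S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969, 2021.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 20, 2020.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020a.

J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, and D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020b.

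I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. *NeurIPS*, 2023.

I. Panageas and G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. *EC*, 2016.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

D. J. Thouless, P. W. Anderson, and R. G. Palmer. Solution of "Solvable model of a spin glass". *Philosophical Magazine*, 35, 1977.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. *NeurIPS*, 2022.

## A Proofs

### A.1 Notation and Basic Facts

Put $A=(r-\bar r)/\sigma$, $\Psi=(\Phi-\bar r)/\sigma$ and $h_t=\sigma\eta_t$. The entries of $A$ are bounded and centered, with variance one. Let $I=I_1\sqcup I_2$ be the set of all $2m$ actions. For $a\in I_i$, define
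$$w_a=e^{\theta_a},\qquad\rho_a=1/w_a,\qquad Z_i=\sum_{b\in I_i}w_b,\qquad\pi_a=w_a/Z_i.$$
Let $u_a$ be the payoff of $a$ in the matrix $A$ against the other agent's policy. We write $\Delta$ for a one-step increment and $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $c,C$ may change from line to line.

An update of agent $i$ has $\Delta\theta_a=h_t\pi_a(u_a-\Psi)$, and $|\Delta\theta_a|\le\pi_a$. Each agent's logits therefore sum to zero, which gives $Z_i\ge m$. Also,
$$\Delta\rho_a=-\frac{h_t}{Z_i}(u_a-\Psi)(1+O(\pi_a)),\qquad|\Delta\rho_a|\le\frac{Ch_t}{Z_i}. \tag{3}$$

The second derivative of $\Phi$ in a direction $v$ is $\mathbb E[(r(a,b)-\Phi)(V-\mathbb EV)^2]$, where $V=v_a+v_b$ and $(a,b)\sim\pi$. Its absolute value is at most $\operatorname{Var}V\le\|v\|^2$. Hence every step of either dynamics increases $\Phi$ by at least $\eta_t/2$ times the squared norm of the gradient used.

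Define
$$M=\frac1{\sqrt m}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad g=M\mathbf 1,$$
and let $M_a$ be column $a$ of $M$. Define $R$ by $m\Pr(\mathcal N(0,1)>R)=1$, so that $R^2\sim2\log m$.

Besides Hoeffding's inequality, we use two standard results.

- With probability at least $1-2e^{-m}$, $\|M\|\le C$ (Vershynin, 2018, Theorem 4.4.5).
- Let $S$ be a sum of independent centered variables, each bounded by $C/\sqrt m$, with total variance $v^2\to1$. Then $\Pr(S>vz)/\Pr(\mathcal N(0,1)>z)\to1$ uniformly for $0\le z\le\log m$. This is Cramér's moderate deviation theorem (Feller, 1943).

### A.2 Proof of Theorem 1

Suppose one agent updates from the uniform policy against a fixed partner. A best action keeps the largest logit, because it then also has the largest increment. Its probability therefore stays at least $1/m$. The agent's suboptimality $e_k$ satisfies $e_{k+1}\le e_k-\eta_{\min}e_k^2/(2m^2)$, so
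$$e_K\le2m^2/(\eta_{\min}K)=O(1/m).$$

Within each $I_i$ the $g_a$ are independent, and $m\Pr(g_a>R+y/R)\to e^{-y}$. Thus, with probability tending to one, the two largest differ by at least $R^{-2}$, and every row and column mean of $r$ is $\bar r+o(1)$. By a union bound, every row and column also contains an entry of at least $q_m$, except with probability at most $2/m$.

After the first turn, the updated agent therefore plays one action with probability $1-O(R^2/\sqrt m)$. A turn of the other agent then gives value at least $q_m-O(R^2/\sqrt m)$. Maximum gain does select the other agent, whose gain is $1-\bar r-o(1)$, while the first agent can gain only $O(1/m)$. Monotonicity covers all later iterations. ∎

### A.3 Scores of the Actions

Let $\chi(z)=1/\min\{\max\{z,0.02\},3\}$, applied coordinatewise. For a positive vector $w$, put
$$\beta_i(w)=\frac{w^\top Mw}{2\sum_{a\in I_i}w_a}.$$
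This is the $w$-weighted average of $(Mw)_a$ over $I_i$. Let $\beta(w)$ be the vector equal to $\beta_i(w)$ on $I_i$, and define
$$G(\rho)=-M\chi(\rho)+\beta(\chi(\rho)).$$
If $\|M\|\le C$, then $\|G\|\le C\sqrt m$ and
$$\|G(\rho)-G(\rho')\|\le C\|\chi(\rho)-\chi(\rho')\|\le C\|\rho-\rho'\|.$$

For $J\subset I$, let $M^J$ be $M$ with the rows and columns in $J$ set to zero, and define $G^J$ from $M^J$. It obeys the same bounds. Let $\rho^J(s)$ solve $\dot\rho=G^J(\rho)$ with $\rho(0)=\mathbf 1$, for $0\le s\le2/R$. We write $a$ for $\{a\}$, and note that $\rho^a$ is independent of $M_a$. Set
$$\xi_a(s)=\langle M_a,\chi(\rho^a(s))\rangle,\qquad X_a=R\int_0^{1/R}\xi_a(s)\,ds,\qquad Y_a=R(X_a-R).$$
We call $Y_a$ the *score* of $a$. Let $T=\{a:g_a>0.96R\}$.

**Lemma 1.** *(a) With probability tending to one, $\|M\|\le C$, $|T|\le m^{0.08}$, and for all $a,i,s$,*
$$\|M_a\|^2=1+O(m^{-1/3}),\qquad|g_a|\le R+1,\qquad|\xi_a(s)-g_a|\le C,$$
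$$\beta_i(\chi(\rho^\emptyset(s)))=2s+O(R^{-2}).$$

*(b) Rank each agent's actions by score. The ranked scores converge in distribution to the points of two independent Poisson processes with intensity $e^{7/24-y}dy$. Jointly, the rewards indexed by ranks converge to an independent array of independent variables with law $F$.*

*Proof.* Call an event *overwhelming* if its complement has probability $O(m^{-k})$ for every $k$. Within $I_i$ the $g_a$ are independent and uniformly sub-Gaussian. By truncation and Hoeffding's inequality, the stated bounds on $\|M\|$ and $\|M_a\|$ are overwhelming, and so are
$$\sum_{I_i}g_a=O(m^{2/3}),\qquad\sum_{I_i}g_a^2=m+O(m^{2/3}),\qquad\sum_{I_i}g_a^4=O(m).$$

*Expansion.* Work on this event and write $\rho=\rho^\emptyset(s)$. The bounds on $G$ give $1-\rho=sg+e$ with $\|e\|\le C\sqrt m/R^2$. The fourth-moment bound then gives
$$\|\chi(\rho)-\mathbf 1-sg\|\le C\sqrt m/R^2.$$
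Consequently $\chi(\rho)^\top M\chi(\rho)=4sm+O(m/R^2)$, which proves the estimate for $\beta_i$.

The average of $M\chi(\rho)$ over $I_i$ is $m^{-1}\sum_{b\notin I_i}g_b\chi(\rho_b)=s+O(R^{-2})$. Integrating the flow, the average of $1-\rho$ over $I_i$ is $-s^2/2+O(R^{-3})$. Now
$$\chi(1-z)=1+z+z^2+O(\min\{|z|^3,z^2\}),$$
and at $z=sg_a+e_a$ the remainder is $O(|sg_a|^3+e_a^2)$. Thus $\chi(\rho)$ has average $1+s^2/2+O(R^{-3})$ over $I_i$.

Put $\psi^J=R\int_0^{1/R}\chi(\rho^J(s))\,ds$. Over $I_i$, the vector $\psi^\emptyset-\mathbf 1$ has mean $1/(6R^2)$ and mean square $1/(4R^2)$, both up to $O(R^{-3})$. Hence
$$\frac1m\sum_{b\in I_i}(\psi^\emptyset_b)^2=1+\frac7{12R^2}+O(R^{-3}). \tag{4}$$

*Rest of (a).* Cramér's theorem gives the bound on $|g_a|$ and $\mathbb E|T|=m^{1-0.96^2+o(1)}=o(m^{0.08})$. The vector $\chi(\rho^a(s))-\mathbf 1$ is independent of $M_a$, and its norm is at most $C\sqrt m/R$ when $\|M^a\|\le C$. Hoeffding's inequality gives $|\xi_a(s)-g_a|\le C$ except with probability $O(m^{-10})$. A union bound over $a$ and a time grid of mesh $m^{-2}$ suffices, since $\xi_a$ is $C\sqrt m$-Lipschitz.

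*Proof of (b).* Fix a set $J$ of $k$ actions. Outside the coordinates in $J$, the fields $G$ and $G^J$ differ by $O_k(1)$ in norm. Since $\chi$ is bounded, Gronwall's inequality gives $\|\psi^J-\psi^\emptyset\|=O_k(1)$. For $a\in J$, the vector $\psi^a-\psi^J$ is therefore of norm $O_k(1)$, and it is independent of $M_a$. So, overwhelmingly,
$$|X_a-X_a^J|\le m^{-0.4},\qquad\text{where }X_a^J=\sum_{b\notin J}M_{ab}\psi_b^J.$$

Conditionally on $M^J$, the variables $X^J_a$ for $a\in J$ are independent of one another and of the entries with both indices in $J$. Overwhelmingly, their conditional variances equal the right side of (4). For any event $\mathcal E$ determined by the entries inside $J$, Cramér's theorem now gives
$$m^k\Pr(\mathcal E,\ Y_a>y_a\text{ for all }a\in J)=\Pr(\mathcal E)\prod_{a\in J}e^{7/24-y_a}+o(1).$$
These are the factorial moments of the claimed limit. Inclusion–exclusion with the Bonferroni inequalities gives convergence of the joint law of the scores above any fixed level and the entries between the corresponding actions. Letting the level decrease proves (b). ∎

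### A.4 The SGA Trajectory up to the First Commitment

Set $\delta_t=h_t\sqrt m/(Z_1Z_2)$ and $s_t=\sum_{t'<t}\delta_{t'}$. SGA becomes
$$\Delta\theta_a=\delta_tw_a\big((Mw)_a-\beta_i(w)\big),\qquad a\in I_i. \tag{5}$$
We view the iterates as functions of $s$, constant on $[s_t,s_{t+1})$. Put $W_a(s)=\int_0^sw_a$ and $f=w-\chi(\rho)$, and let $f^i$ be the restriction of $f$ to $I_i$.

Let $t_1$ be the first iteration at which one of the following holds, and write $\bar s=s_{t_1}$.

- (S1) $\int_0^{s_t}\|f\|_1\,ds\ge m^{0.1}$.
- (S2) $s_t\ge1.5/R$.
- (S3) Some $\rho_a>3$, or some $a\notin T$ has $\rho_a<0.02$.
- (S4) Two actions have $\rho_a<R^{-3}$.

**Lemma 2.** *With probability tending to one, the following holds for all step sizes allowed by Assumption 1. We have $t_1\le Cm^{3/2}/R$. For all $a$, all $s\le\bar s$ and all $s'\le s''\le\bar s$, we have $\|\rho(s)-\mathbf 1\|\le C\sqrt m/R$, $W_a(s)\le Cm^{0.1}$, and*
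$$(M\chi(\rho(s)))_a=\xi_a(s)+(1+O(1/R))W_a(s)+O(R^{-2}), \tag{6}$$
$$\rho_a(s')-\rho_a(s'')=\int_{s'}^{s''}\big[(M\chi(\rho(s)))_a-2s+O(R^{-2})\big]ds+O(m^{-0.3}). \tag{7}$$

*Proof.* Work on the event of Lemma 1(a).

*Step 1: a forced integral equation.* Before $t_1$, the vector $f$ is nonnegative and supported on $T$, and $\min_i\|f^i\|_1\le|T|R^3\le m^{0.09}$. Also,
$$\max\{m,\|f^i\|_1\}\le Z_i\le C(m+\|f^i\|_1).$$
It follows that $c/\sqrt m\le\delta_t(m+\|f\|_1)\le C/\sqrt m$. The upper bound shows that $\bar s\le2/R$ and $\int_0^{\bar s}\|f\|_1\le2m^{0.1}$, which bounds $W_a$. Summing the lower bound gives the bound on $t_1$.

By (5), replacing $\Delta\rho_a$ with $-\delta_t((Mw)_a-\beta_i(w))$ incurs an error of at most $\rho_a(\Delta\theta_a)^2$. Summed over $I_i$, this is at most
$$\delta_t^2\sum_{a\in I_i}w_a(Mw)_a^2\le C\delta_t^2(1+\|f^i\|_1)(m+\|f^{-i}\|_1^2)\le Cm^{-0.4}\delta_t(1+\|f\|_1).$$
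The total over $t<t_1$ is $O(m^{-0.3})$.

Expanding the quadratic form gives
$$|w^\top Mw-\chi(\rho)^\top M\chi(\rho)|\le C\sqrt m\,\|f\|_1+C\|f^1\|_1\|f^2\|_1/\sqrt m,$$
and hence $|\beta_i(w)-\beta_i(\chi(\rho))|\le C\|f\|_1/\sqrt m$. Define
$$\bar f(s)=\int_0^sf,\qquad\nu_i(s)=\sqrt m\int_0^s[\beta_i(w)-\beta_i(\chi(\rho))].$$
Then, for $s\le\bar s$,
$$\rho(s)=\mathbf 1+\int_0^sG(\rho)-M\bar f(s)+\sum_i\frac{\nu_i(s)}{\sqrt m}\mathbf 1_{I_i}+e(s),\qquad\|e(s)\|\le Cm^{-0.3}. \tag{8}$$

Extend $\Gamma=(\bar f,\nu_1,\nu_2)$ as a constant after $\bar s$. It starts at zero, uses at most $m^{0.1}$ coordinates, and has $\ell_1$-variation at most $Cm^{0.1}$. Call any such path *admissible*.

Gronwall's inequality gives $\|\rho-\rho^\emptyset\|\le Cm^{0.1}$. This proves the bound on $\|\rho-\mathbf 1\|$ and gives $\beta_i(\chi(\rho))=2s+O(R^{-2})$. Every coordinate of the two forcing terms in (8) is $O(m^{-0.4})$, so (7) follows.

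*Step 2: the forcing has little effect on a removed action.* For any admissible $\Gamma$, let $\tilde\rho$ solve (8) with $M^a,G^a$ in place of $M,G$ and with $e=0$. Put
$$v(\Gamma,s)=\chi(\tilde\rho(s))-\chi(\rho^a(s)).$$
For fixed $(\Gamma,s)$, this vector is independent of $M_a$. When $\|M^a\|\le C$, Gronwall's inequality gives $\|v\|\le Cm^{0.1}$ and
$$\|v(\Gamma,s)-v(\Gamma',s')\|\le C\Big(\int_0^{2/R}\|\Gamma-\Gamma'\|_1+\|\Gamma(s)-\Gamma'(s')\|_1+\sqrt m\,|s-s'|\Big).$$

Classify the pairs $(\Gamma,s)$ by the support of $\Gamma$ and by the following data, rounded to precision $m^{-2}$: the time $s$, the value $\Gamma(s)$, and the values of $\Gamma$ at $\lceil m^{0.2}\rceil$ equally spaced times. There are $\exp(O(m^{0.3}\log m))$ classes. By the variation bound, the vectors $v$ within a class differ by $O(m^{-0.1})$.

For a fixed representative of a class, Hoeffding's inequality gives $|\langle M_a,v\rangle|\le m^{-0.1}$ except with probability $2\exp(-cm^{0.6})$. A union bound shows that, with probability tending to one,
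$$\langle M_a,\chi(\tilde\rho(s))\rangle=\xi_a(s)+O(m^{-0.1}) \tag{9}$$
for all $a$, all $s$ and all admissible paths. In particular, (9) holds for the path generated by SGA, although that path depends on $M_a$.

*Step 3: restoring the action.* Take this path, and let $d=\rho-\tilde\rho$ with coordinate $a$ deleted. Outside coordinate $a$, restoring $M_a$ has two effects. It adds $-M_a(\chi(\rho_a)+f_a)=-M_aw_a$ to the velocity. It also changes $\beta$ by a vector of norm
$$O\big(|(M\chi(\rho))_a|/\sqrt m\big)=O(1/R),$$
where we used $|(M\chi(\rho))_a|\le|g_a|+C\|\rho-\mathbf 1\|$. Coordinate $a$ enters $G^a$ only through a denominator of $\beta$, with an effect of norm $O(m^{-1/2})$. Therefore
$$\|d(s)+M_aW_a(s)\|\le CR^{-2}+C\int_0^s\|d\|.$$
Since $W_a$ is increasing, Gronwall's inequality bounds the left side by $C(W_a(s)/R+R^{-2})$.

Write $\chi(\rho_b)-\chi(\tilde\rho_b)=-\ell_bd_b$, where $|\ell_b|\le C$ and $|\ell_b-1|\le C(|\rho_b-1|+|\tilde\rho_b-1|)$. Since $M_{ab}^2\le C/m$, we have $\sum_bM_{ab}^2\ell_b=1+O(1/R)$. Thus
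$$\langle M_a,\chi(\rho)-\chi(\tilde\rho)\rangle=(1+O(1/R))W_a+O(R^{-2}).$$
Adding (9) proves (6). ∎

### A.5 Proof of Theorem 2

By the Skorokhod representation theorem, we may couple the games for different $m$ so that, almost surely, the convergence in Lemma 1(b) holds and the events of Lemmas 1(a) and 2 hold for all large $m$. Fix such a realization. Constants may now depend on it, but not on $m$ or the step sizes. They are almost surely positive and finite, which yields the deterministic constants in (i) for each $p$.

Let $a^*$ have the largest score in $I$. Relabel the agents if necessary so that $a^*\in I_1$, and set $D_a=Y_{a^*}-Y_a$. Let $b^*$ minimize $D_b/A_{a^*b}$ among the $b\in I_2$ with $A_{a^*b}>0$. Write $U=A_{a^*b^*}$ and $\tau^*=D_{b^*}/U$.

In the limiting configuration, scores are distinct, depths $D_b$ tend to infinity with rank, and the minimizer is almost surely unique. So $U$ and $\tau^*$ have positive finite limits, and
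$$D_a\ge c\quad(a\ne a^*),\qquad D_b-\tau^*\max\{A_{a^*b},0\}\ge c\quad(b\in I_2\setminus\{b^*\}). \tag{10}$$

**Step 1: the positions at $t_1$.** For $a\in T$, (6) shows that the integrand in (7) is at least $g_a-C\ge0.9R$. Thus $\rho_a$ is decreasing up to an error $O(m^{-0.3})$, and
$$\rho_a(s)\ge(g_a-C)(\bar s-s)-Cm^{-0.3}.$$
Multiplying by $w_a(s)$ and integrating gives
$$\int_0^{\bar s}W_a=\int_0^{\bar s}(\bar s-s)w_a(s)\,ds\le\frac{\bar s+Cm^{-0.2}}{g_a-C}. \tag{11}$$
For $a\notin T$ we have $w_a\le50$ before $t_1$. Hence $\int_0^{\bar s}W_a=O(R^{-2})$ for all $a$, and
$$\rho_a(s)=1-\int_0^s\xi_a+O(R^{-2})=1-sg_a+O(1/R). \tag{12}$$
Put $z=R^3(\bar s-1/R)$. Since $\int_0^{1/R}\xi_a=1+Y_a/R^2$, the first equality gives
$$R^2\rho_a(\bar s)=-Y_a-z\,(g_a+O(1))/R+O(1). \tag{13}$$

An action with bounded score has $g_a=R+O(1)$. Positivity of $\rho_{a^*}$ therefore gives $z\le C$. This excludes (S2), and by (12) it excludes (S3).

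Under (S1) or (S4), some action $a'\in T$ has had $\rho_{a'}<R^{-3}$. For (S1), this is because otherwise $\|f\|_1\le m^{0.09}$ throughout. By approximate monotonicity, $R^2\rho_{a'}(\bar s)=o(1)$. Equation (13) then shows that $z$ and $Y_{a'}$ are bounded.

Let $a$ be any action with bounded score. By (12), $\rho_a(s)\le R(\bar s-s)+C/R$. Together with (11), this gives $\int_0^{\bar s}W_a=(1+o(1))R^{-2}$. In (7), this term cancels $\int_0^{\bar s}2s\,ds$ to leading order, so
$$R^2\rho_a(\bar s)=-Y_a-z+o(1).$$
Applying this to $a'$ and to $a^*$ forces $z=-Y_{a^*}+o(1)$. We conclude that
$$R^2\rho_a(\bar s)=D_a+o(1)\ \text{ for bounded }D_a,\qquad R^2\rho_a(\bar s)\ge D_a-C\ \text{ for all }a. \tag{14}$$
In particular, every $a\ne a^*$ has $\rho_a\ge c/R^2$ throughout $[0,\bar s]$. So the stopping condition was (S1), and $W_{a^*}(\bar s)\ge m^{0.1}/2$.

**Step 2: the first agent has committed.** For $t\le t_1$, (6) and $\|f^2\|_1\le m^{0.09}$ give $(Mw)_{a^*}\ge R-C$. The weights other than $w_{a^*}$ have norm $O(\sqrt m)$. Hence the weighted average of $(Mw)_a$ over $I_1\setminus\{a^*\}$ is $O(1)$. By (5),
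$$\Delta\theta_{a^*}\ge\delta_tw_{a^*}(1-\pi_{a^*}).$$
If $w_{a^*}\le m^{1.05}$ at $t_1$, then $1-\pi_{a^*}\ge cm^{-0.05}$ at all earlier times. Summing would give $\theta_{a^*}\ge cm^{0.05}$, a contradiction. Since $\Psi=\sqrt m\,\beta_1(w)/Z_2$, at $t_1$ we have
$$w_{a^*}>m^{1.05},\qquad\Psi\ge cR/\sqrt m. \tag{15}$$

From now on, arguments of $\rho$ and $w$ denote iterations. Call $a^*$ and $b^*$ the *leaders*. Call an iterate *regular* if every non-leader has $\rho_a\ge R^{-3}$ and $|\rho_a-\rho_a(t_1)|\le1/R$. At a regular iterate, Lemma 2, (12) and the bound on $|T|$ give
$$\sum_{\text{non-leaders}}|w_a-1|=O(m/R),\qquad\sum_{\text{non-leaders}}w_a^2=O(m). \tag{16}$$

Let $\bar u_i$ be the weighted average of $u_a$ over the non-leaders of agent $i$. Every row and column of $A$ has mean $O(R/\sqrt m)$, so (16) gives $\bar u_i=o(1)$ at regular iterates. The leader $\ell$ of agent $i$ always satisfies
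$$\Delta\theta_\ell=h_t\pi_\ell(u_\ell-\Psi)=h_t(1-\pi_\ell)(\Psi-\bar u_i). \tag{17}$$

**Step 3: the second agent commits to $b^*$.** Put $\tau_t=\sum_{t_1\le t'<t}h_{t'}/Z_2(t')$. Let $t_2$ be the first $t\ge t_1$ at which $\pi_{b^*}\ge1/2$, or the iterate is irregular, or $w_{a^*}<m^{1.04}$, or $R^2\tau_t>\tau^*+1$.

Before $t_2$ we have $Z_2\le3m$, so $t_2-t_1=O(m/R^2)$. We also have
$$1-\pi_{a^*}=O(m^{-0.04}),\qquad u_b=A_{a^*b}+o(1)\ \ (b\in I_2),\qquad\Psi=\pi_{b^*}U+o(1).$$
Thus $\Delta\theta_{b^*}\ge c\pi_{b^*}$. Since $\theta_{b^*}$ increases by only $O(\log m)$,
$$\sum_{t_1\le t<t_2}\pi_{b^*}=O(\log m). \tag{18}$$
Summing (3) now gives, uniformly over $b\in I_2$,
$$\rho_b(t_2)=\rho_b(t_1)-\tau_{t_2}A_{a^*b}+o(R^{-2}).$$

Positivity of $\rho_{b^*}$ and (14) imply $R^2\tau_{t_2}\le\tau^*+o(1)$. By (10) and (14), every other $b\in I_2$ has $\rho_b(t_2)\ge c/R^2$. The non-leaders of agent 1 move by only $O((t_2-t_1)/m^{1.04})=O(m^{-0.04})$. So the iterate at $t_2$ is regular.

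By (16) and $\|A\|\le C\sqrt m$, we have $\bar u_1\le C\pi_{b^*}+C/\sqrt m$. Monotonicity of $\Psi$, (15) and (17) give $\Delta\theta_{a^*}\ge-Cm^{-0.04}\pi_{b^*}$. By (18), $\theta_{a^*}$ loses only $o(1)$ in total.

The only remaining stopping condition is $\pi_{b^*}\ge1/2$. Hence $\Psi\ge U/3$ from $t_2$ onward, and $t_2=o(m^{3/2})$.

**Step 4: the lock persists.** For $t\ge t_2$, put $\tau^i_t=\sum_{t_2\le t'<t}h_{t'}/Z_i(t')$. Every non-leader has $\rho_a(t_2)\ge c/R^2$. By (3), there is $c_0>0$ such that the iterates are regular as long as $\tau_t^1,\tau_t^2\le c_0/R^2$.

During this period, each leader $\ell$ has $1-\pi_\ell=(1+o(1))m/Z_i$, and (17) gives
$$cm\,h_t/Z_i\le\Delta\theta_\ell\le Cm\,h_t/Z_i.$$
The leader's weight increases, so $\pi_\ell\ge1/3$ and $cm\le\Delta w_\ell\le Cm$. Consequently,
$$1-\pi_\ell\le\frac C{1+t-t_2},\qquad cm\,\tau^i_t\le\log\frac{w_\ell(t)}{w_\ell(t_2)}\le\log(1+Ct).$$
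By the second inequality, neither $\tau^i_t$ can exceed $c_0/R^2$ before iteration $\exp(cm/R^2)$. By the first, the policy is locked from iteration $m^{3/2}$ until then.

**Step 5: the lock ends.** Since $F$ is atomless, there is an action $b\in I_2$ of bounded rank with $A_{a^*b}\ge U+c$. At $t_3=\lceil m^{3/2}\rceil$ it has $\rho_b=O(R^{-2})$.

Suppose the policy is locked throughout $[t_3,t]$. By (3), $\rho_b$ decreases by at least $ch_{t'}/Z_2$ at each step $t'$ of this interval. Positivity gives $\tau^2_t=O(R^{-2})$. Since the logits sum to zero, for $t_3\le t'\le t$,
$$\log\frac{w_{b^*}(t')}{w_{b^*}(t_2)}=\sum_{b'\in I_2\setminus\{b^*\}}\log\frac{\rho_{b'}(t')}{\rho_{b'}(t_2)}\le C\tau^2_t\sum_{b'\in I_2\setminus\{b^*\}}w_{b'}(t_2)=O(m/R^2).$$
Thus $Z_2\le\exp(Cm/R^2)$ on this interval. Each step adds at least $c/Z_2$ to $\tau^2$, so $t\le\exp(Cm/R^2)$. This proves (i).

**Step 6: the limit law.** Let $Y^*$ be the largest point of the two limiting processes. Then $E=2e^{7/24-Y^*}$ is a standard exponential variable. Given $E$, the depths $D_b$ of the other agent form a Poisson process on $(0,\infty)$ with intensity $(E/2)e^D\,dD$. They carry independent rewards with law $F$.

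For $r>\bar r$, substitute $\tau=D/(r-\bar r)$. The intensity of $(\tau,r)$ is
$$\tfrac E2(r-\bar r)e^{\tau(r-\bar r)}\,d\tau\,F(dr).$$
The action $b^*$ is the point with the smallest $\tau$. The probability that no point lies below $\tau$ is $e^{-EL(\tau)/2}$. Since
$$\mathbb E\big[\tfrac E2e^{-EL(\tau)/2}\big]=\frac2{(2+L(\tau))^2},$$
integrating over $\tau$ gives (2). This law is absolutely continuous with respect to $F$, so $\Lambda<1$ almost surely. ∎

### A.6 Proof of Corollary 1

Choose $\epsilon$ with $\Pr(\Lambda\ge1-3\epsilon)<p/3$, and apply Theorem 2 with $p/3$. A locked policy has value $r(a^*,b^*)+O(1/m)$, and earlier values are no larger. With probability tending to one, every row and column contains a reward of at least $q_m\to1$. This gives both the optimality bound and the Nash-gap bound.

For the last claim, take $F=(1-\lambda)\,\mathrm{Unif}[0,\delta]+\lambda\,\mathrm{Unif}[\delta,1]$ with $0<\lambda\le\delta/10$. Then $\bar r\le0.6\delta$. In the Poisson description of Step 6, choose $D_0$, independently of $\lambda$, so that with probability at least $1-\delta/2$ some point of depth at most $D_0$ has reward in $[0.8\delta,\delta]$. On this event the winning point has depth at most $5D_0/\delta$. The number of points up to that depth is almost surely finite, and its law does not depend on $\lambda$. For small $\lambda$, none of them has reward above $\delta$, except with probability at most $\delta/2$. ∎

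### A.7 Proof of Theorem 3

Let $v_j$ be the expectation of $r_j$ under the policies in state $j$. Then $\Phi=\gamma^H\prod_jv_j$, and the optimal value tends to $\gamma^H$ in probability.

The logits in state $j$ follow the dynamics of the matrix game $r_j$ with step size $\eta\gamma^H\prod_{k\ne j}v_k\le1$. Each $v_j$ is therefore nondecreasing. With probability tending to one, every $v_j$ starts above $\bar r/2$. Assumption 1 then holds in each state with $\eta_{\min}=\eta\gamma^H(\bar r/2)^{H-1}$.

For (i), the argument of Appendix A.2 applies in every state. After the first turn, the updated agent can gain only $o(1)$, whereas the other can gain $\gamma^H(1-\bar r^H)-o(1)$. Both selection rules thus give the second turn to the other agent, after which every $v_j=1-o(1)$.

For (ii), Theorem 2 covers all step-size sequences in this range. At iteration $t_m$, with probability tending to one, $v_j=r_j(a_j^*,b_j^*)+O(1/m)$ for every $j$. Each pair $(a_j^*,b_j^*)$ depends only on $r_j$, so these rewards are independent. Each converges in distribution to $\Lambda$. ∎
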